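\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}[1]{\mathbb{S}^{#1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the impossibility of unbiased concentration\\
in the Fisher--von Mises--Langevin distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concentration $\kappa$ of the Fisher--von Mises--Langevin distribution
measures how tightly directional data cluster. Jabbar, Jiang, and Popov showed
that a function of $\kappa$ can have an unbiased estimator only if it is
real-analytic in $\kappa^2$, which rules out $\kappa$ itself. We prove their
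theorem, for every dimension and sample size, in one paragraph. The densities
at two opposite mean directions average to a hyperbolic cosine, and expanding
it displays the estimated function as a quotient of two everywhere convergent
power series in $\kappa^2$. As a supplement, we show that in dimension two or
more, nine observations suffice to estimate $\kappa^2$ with no bias.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Observations that are unit vectors occur in fields as far apart as
paleomagnetism~\cite{fisher} and text analysis~\cite{banerjee}. Their usual
model is the Fisher--von Mises--Langevin (FvML) distribution on the sphere
$\Sph{n-1}\subset\R^n$~\cite{mardia}. It has two parameters: a mean direction
$\mu$, which says where the observations point, and a concentration
$\kappa>0$, which says how closely they agree.

The maximum likelihood estimator of $\kappa$ has long been known to be
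biased~\cite{best}. Jabbar, Jiang, and Popov~\cite{jjp} showed that no
correction can remove the bias entirely. By their main
theorem~\cite[Theorem~3.1]{jjp}, any function of $\kappa$ with an unbiased
estimator is a real-analytic function of $\kappa^2$, up to and including the
origin. Their proof, the only one we know of, has seven steps. It averages the
estimator over the orthogonal group, establishes analyticity in $n$ variables,
restricts to a line, and glues two analytic functions together.

This work gives a simpler proof, based on one observation: \textbf{the average
of the densities at $\mu$ and $-\mu$ is, up to normalization, a power series
in $\kappa^2$ with nonnegative terms}. Integrating the estimator against this
series proves the theorem. The only tools are dominated convergence and the
basic properties of power series in one variable.

Section~\ref{sec:background} fixes notation and reviews earlier arguments.
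Section~\ref{sec:impossibility} contains the proof and compares it with the
original. Section~\ref{sec:intensity}, which the proof does not use, shows
that $\kappa^2$ does have an unbiased estimator. Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}

We recall the model and the work closest to ours. The dimension $n\ge1$ and
the sample size $N\ge1$ are arbitrary unless stated otherwise.

\subsection{The Fisher--von Mises--Langevin distribution}

Write $\sigma$ for surface measure on $\Sph{n-1}$, or for counting measure on
$\{-1,+1\}$ when $n=1$. For $\mu\in\Sph{n-1}$ and $\kappa>0$, the FvML
distribution has density $C_n(\kappa)e^{\kappa\mu^\top x}$ with respect to
$\sigma$. By the symmetry of $\sigma$, the normalizing constant
$C_n(\kappa)>0$ is the same for every $\mu$. We do not need its value.

A sample of $N$ independent observations has density
\begin{equation}\label{eq:joint}
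  C_n(\kappa)^N e^{\kappa\mu^\top T},\qquad T=x_1+\dots+x_N,
\end{equation}
with respect to $\nu=\sigma^{\otimes N}$. Expectation under~\eqref{eq:joint}
is denoted by $\E_{\mu,\kappa}$. An \emph{unbiased estimator} of a function
$g\colon(0,\infty)\to\R$ is a Borel map
$\hat\theta\colon(\Sph{n-1})^N\to\R$ such that
\begin{equation}\label{eq:unbiased}
  \E_{\mu,\kappa}\bigl[|\hat\theta|\bigr]<\infty
  \quad\text{and}\quad
  \E_{\mu,\kappa}\bigl[\hat\theta\bigr]=g(\kappa)
  \qquad\text{for all }\mu\in\Sph{n-1},\ \kappa>0.
\end{equation}

\subsection{Existing impossibility arguments}

Ruling out an unbiased estimator because the target is not smooth enough is a
classical method. Expectations in an exponential family are analytic in the
interior of the natural parameter space~\cite[Chapter~2]{brown}. Bhagwat and
Marchand~\cite[Theorem~1]{bhagwat}, for example, use this to exclude negative
powers of the natural parameter. Hirano and Porter~\cite{hirano} obtain
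asymptotic impossibility results for nondifferentiable targets. The FvML
theorem below, and the idea of proving it by combining smoothness with
symmetry, are due to Jabbar, Jiang, and Popov~\cite{jjp}.

The two devices we use are also familiar. Termwise integration is a standard
way to expand a moment generating function, and two opposite exponentials
combine into a hyperbolic cosine in the density of the folded normal
distribution~\cite{leone}. Our contribution is the observation that these two
devices prove the whole theorem. None of the results just cited is used in the
proof.

\section{Impossibility of estimating concentration}\label{sec:impossibility}

We first prove the analyticity theorem, with the hypotheses and conclusion
of~\cite[Theorem~3.1]{jjp}, and then apply it to $\kappa$.

\begin{theorem}[Analyticity in $\kappa^2$]\label{thm:main}
Let $n\ge1$ and $N\ge1$, and suppose that $g\colon(0,\infty)\to\R$ has an
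unbiased estimator $\hat\theta$. Then $g(\kappa)=h(\kappa^2)$ for all
$\kappa>0$, where $h$ is real-analytic on an open subset of $\R$ containing
$[0,\infty)$.
\end{theorem}

\begin{proof}
Fix $\mu$ and put $S=\mu^\top T$. The densities~\eqref{eq:joint} at $\mu$ and
$-\mu$ average to $C_n(\kappa)^N\cosh(\kappa S)$. This is again a probability
density, and by~\eqref{eq:unbiased}, $\hat\theta$ is integrable under it with
mean $g(\kappa)$. Hence, for every $\kappa>0$,
\begin{equation}\label{eq:quotient}
  g(\kappa)
  =\frac{\int\hat\theta\cosh(\kappa S)\dd\nu}{\int\cosh(\kappa S)\dd\nu}
  =\frac{F(\kappa^2)}{G(\kappa^2)},
\end{equation}
where
\[
  F(s)=\sum_{k=0}^\infty\frac{s^k}{(2k)!}\int\hat\theta\,S^{2k}\dd\nu,
  \qquad
  G(s)=\sum_{k=0}^\infty\frac{s^k}{(2k)!}\int S^{2k}\dd\nu.
\]
Here we integrated $\cosh(\kappa S)=\sum_k(\kappa S)^{2k}/(2k)!$ term by term.
Its terms are nonnegative, so dominated convergence applies with the
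integrable bounds $|\hat\theta|\cosh(\kappa S)$ and $\cosh(\kappa S)$. In
particular, the power series $F$ and $G$ converge for every $s>0$, so they
have infinite radius of convergence. The coefficients of $G$ are nonnegative
and $G(0)>0$, so the open set $\{s\in\R:G(s)>0\}$ contains $[0,\infty)$. On
this set $h=F/G$ is real-analytic.
\end{proof}

The impossibility result~\cite[Corollary~3.2]{jjp} can be read off the same
formula.

\begin{corollary}[Concentration is not estimable]\label{cor:kappa}
The function $g(\kappa)=\kappa$ has no unbiased estimator, whatever the values
of $n\ge1$ and $N\ge1$.
\end{corollary}

\begin{proof}
Otherwise, by~\eqref{eq:quotient}, the power series $F(\kappa^2)$ and
$\kappa\,G(\kappa^2)$ would agree for all $\kappa>0$. But the coefficient of
$\kappa$ is $0$ in the first and $G(0)>0$ in the second.
\end{proof}

\subsection{Comparison with the original proof}

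Table~\ref{tab:comparison} shows what becomes of the seven steps
in~\cite{jjp}. There are two separate savings.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{0.47\linewidth} p{0.32\linewidth}}
\hline
Steps & Proof in~\cite{jjp} & This work\\
\hline
1 & Bound the density below to get $\hat\theta\in L^1(\nu)$.
  & Not needed: the hypothesis supplies the dominating function.\\
2, 4, 5 & Average $\hat\theta$ over Haar measure on $O(n)$, handle the
  exceptional set, recheck unbiasedness, and deduce invariance and evenness.
  & Average two densities.\\
3 & Bound all mixed derivatives under the integral to get analyticity on
  $\R^n$.
  & Integrate one series in one variable.\\
6, 7 & Build $h$ near $0$ and on $(0,\infty)$ separately, glue the pieces, and
  match the result with $g$.
  & Not needed: $h=F/G$ is a global formula.\\
\hline
\end{tabular}
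\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

First, the estimator is never symmetrized, since the hypothesis already makes
its mean symmetric. Second, we pass to $\kappa^2$ \emph{before} integrating.
The first saving alone would leave the following argument: show that the mean
of $\hat\theta$ is analytic in the natural parameter $\kappa\mu$, note that it
is even along a line, and show that an even analytic function is analytic in
the square of its argument. That argument still has to prove or cite Steps~3
and~6. The series for $\cosh$ gives analyticity directly in the variable
$\kappa^2$, so it needs neither.

The shorter proof also gives a stronger conclusion: $h$ is a quotient of
entire functions. This excludes, for instance, $g(\kappa)=\sqrt{1+\kappa^2}$,
which real-analyticity alone allows. Indeed, $F(s)^2=(1+s)G(s)^2$ is
impossible, because at $s=-1$ the left side would vanish to even order and the
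right side to odd order.

Finally, the proof uses~\eqref{eq:unbiased} at only two directions, $\mu$ and
$-\mu$. One direction would not be enough. For $n=1$ and $\mu=1$, the first
observation has mean $\tanh\kappa$, and $\tanh\sqrt s$ is not differentiable
at $s=0$.

\section{An unbiased estimator of intensity}\label{sec:intensity}

Theorem~\ref{thm:main} leaves room for $\zeta=\kappa^2$, which Jabbar, Jiang,
and Popov call the \emph{intensity}. They estimate the partial sums of a
series for $\zeta$ without bias, and ask whether the full series can be so
estimated~\cite[Sections~4 and~8]{jjp}. We show that $\zeta$ can be, so that
$h(s)=s$ does occur in the theorem.

The method is Stein's integration by parts~\cite{cstein}, in the form used for
exponential families by Hudson~\cite{hudson} and
Eldar~\cite[Theorem~1]{eldar}. All that has to be checked is regularity. For
this we use the standard bound on the Fourier transform of surface
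measure~\cite[Chapter~VIII, \S3]{estein}: for $n\ge2$ there is a constant
$c_n$ such that
\begin{equation}\label{eq:decay}
  |\widehat\sigma(\xi)|\le c_n(1+\|\xi\|)^{-(n-1)/2},\qquad\xi\in\R^n.
\end{equation}

\begin{proposition}[Intensity is estimable]\label{prop:intensity}
Let $n\ge2$ and $N(n-1)>2(n+2)$, which holds whenever $N\ge9$. The image of
$\nu$ under $T$ has a compactly supported Lebesgue density $p\in C^2(\R^n)$,
and
\[
  \hat\zeta=\frac{\Delta p(T)}{p(T)},
\]
taken to be $0$ where $p(T)=0$, is an unbiased estimator of $\kappa^2$. Here
$\Delta$ is the Laplacian on $\R^n$.
\end{proposition}

\begin{proof}
The image measure is supported in the ball of radius $N$ and has Fourier
transform $\widehat\sigma^N$. By~\eqref{eq:decay} and the condition on $N$,
the function $(1+\|\xi\|)^2\,\widehat\sigma(\xi)^N$ is integrable. Fourier
inversion therefore gives a compactly supported density $p\ge0$ of class
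$C^2$.

Next, $\Delta p=0$ almost everywhere on $\{p=0\}$. Indeed, each zero of $p$ is
a minimum, so a zero at which $\Delta p\ne0$ lies in one of the sets
$Z_j=\{\partial_jp=0,\ \partial_j^2p\ne0\}$. On any line parallel to the $j$th
axis, the points of $Z_j$ are simple zeros of $\partial_jp$, hence isolated
and countable. By Fubini's theorem, $Z_j$ has measure zero.

Under~\eqref{eq:joint}, $T$ has density
$C_n(\kappa)^Ne^{\kappa\mu^\top t}p(t)$. Since $\Delta p$ is continuous with
compact support, $\hat\zeta$ is integrable. The previous paragraph and two
integrations by parts now give
\[
  \E_{\mu,\kappa}\bigl[\hat\zeta\bigr]
  =C_n(\kappa)^N\int_{\R^n}e^{\kappa\mu^\top t}\Delta p(t)\dd t
  =\kappa^2\,C_n(\kappa)^N\int_{\R^n}e^{\kappa\mu^\top t}p(t)\dd t
  =\kappa^2.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the theorem of Jabbar, Jiang, and Popov, and with it the
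impossibility of estimating $\kappa$ without bias, from the single
identity~\eqref{eq:quotient}. We have also shown that $\kappa^2$ has an
exactly unbiased estimator whenever $n\ge2$ and $N\ge9$.

Two questions about the intensity are not addressed here. What is the smallest
sample size at which it is estimable in each dimension? How does the estimator
of Proposition~\ref{prop:intensity} compare, in variance and in cost, with the
partial-sum U-statistics of~\cite{jjp}?

\end{document}
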